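\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ddet}{\Delta_{\mathrm{det}}}
\newcommand{\Dloc}{\Delta_{\mathrm{loc}}}

\title{Sharp thresholds for exactly recovering multiple change points in dependent functional data sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang and Liu (2025) state that penalized group selection recovers the number and the exact locations of the change points in a functional data sequence whose errors are jointly sub-Gaussian, with otherwise arbitrary dependence. We determine how large the jumps must be for such a conclusion. Consider $T$ curves of effective dimension $K$, with at most $M$ change points that are at least $r$ apart. Exact recovery is possible in the minimax sense if and only if the squared jumps, in noise units, are at least of order
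\[
K/\sqrt r+(\log T)/r+\log M .
\]
The first term is caused by the dependence. Under the error assumption of Fang and Liu we also find the sharp constant, for all growth rates of $K$ and $M$, both when no spacing is assumed and when $r$ and the threshold diverge. All these bounds are attained by one polynomial-time method, Screening, Bracketing and Refinement (SBR), which does not know $M$, $r$ or the jump sizes. In contrast, group selection on the differenced curves needs squared jumps of order $K+\log T$, whatever the spacing.
\end{abstract}

\section{Introduction}
Annual temperature profiles, electrocardiograms and many other records come as sequences of curves whose mean shifts from time to time. The strongest guarantee that a segmentation method can offer is exact recovery, meaning that it returns the true set of change points. This article asks how strong the changes must be for exact recovery when the curves may be dependent.

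For at most one change, CUSUM methods are available both with and without dimension reduction \cite{berkes,aue}. A common break in a large panel can be dated exactly \cite{bai}, and plug-in least squares gives optimal localization rates in high dimension \cite{kaul}. Reale, Price and Robertson \cite{reale} recently found sharp boundaries for dating a single sparse break under independent Gaussian noise.

Methods for multiple changes fall into three groups. The first optimizes a segmentation criterion \cite{chiou}; optimal rates for scalar data with independent errors are given in \cite{verzelen}. The second aggregates local tests. For functional time series, counting and localization guarantees are proved in \cite{rice,madrid,kutta,zhao} under weak dependence conditions. For independent Gaussian vectors in $\mathbb R^K$, Pilliat, Carpentier and Verzelen \cite{pilliat} obtain optimal detection rates, and their localization bound gives exact recovery of dense changes when the squared jumps are of order $\sqrt{K\log T}+\log T$. The third group treats the jumps as sparse regression coefficients \cite{harris}. Related selection results are known for independent errors, in sequence models \cite{bnst,bmnt}, for the group MCP \cite{huang}, and for randomly placed scalar change points \cite{ke}.

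The closest work is that of Fang and Liu \cite{fang}, who apply the group MCP to the differenced curves. Their Theorem 1 states exact recovery with probability tending to one. It assumes neither a minimal spacing nor independence, stationarity or mixing: the whole error array is only required to be sub-Gaussian. The theorem does not identify the signal strength that is needed, and to our knowledge the optimal strength under this error assumption has not been determined, even in order of magnitude.

We improve that theorem in three ways. Firstly, we prove exact recovery in finite samples under an explicit condition that adapts to the spacing around each change point, and we prove a matching lower bound. Both results allow infinite-dimensional curves. Secondly, we find the sharp threshold in the setting of \cite{fang}, where no spacing is assumed, and also when the spacing grows. When the spacing grows and the dimension dominates, for example, the critical squared jump is $K\sqrt{2/r}$ in noise units. Lastly, we show that the estimator of \cite{fang} needs at least $2K$ in that example, however its tuning parameters are fixed.

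Section 2 describes the model and the method, and Section 3 states the results. Section 4 compares the thresholds in several scenarios, and Section 5 concludes. The appendix contains all proofs.

\section{The SBR framework for change point detection in functional sequences}
The method has three stages. The first discards times that are far from every change point, the second encloses each change point in a short interval, and the third selects one time from each interval.

\subsection{A multiple change points model for functional sequences}\label{sec:model}
Let $\HH$ be a separable real Hilbert space, such as $L^2([0,1])$. We observe
\[
f_t=\mu_t+\epsilon_t\in\HH,\qquad t=1,\dots,T,\quad T\ge2,
\]
with centered errors. The change points form the set $A=\{t\ge2:\mu_t\ne\mu_{t-1}\}=\{\tau_1<\dots<\tau_{M_0}\}$, which may be empty. Put $\tau_0=1$, $\tau_{M_0+1}=T+1$ and, for $1\le m\le M_0$,
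\[
\delta_m=\mu_{\tau_m}-\mu_{\tau_m-1},\qquad \Delta_m=\|\delta_m\|,\qquad r_m=\min(\tau_m-\tau_{m-1},\,\tau_{m+1}-\tau_m).
\]
The errors are dominated, in the sense of (A1) below, by a nonzero positive semidefinite trace-class operator $\Gamma$. The method uses only the noise level and the effective dimension,
\[
\sigma^2=\|\Gamma\|_{\mathrm{op}},\qquad K=\operatorname{tr}(\Gamma)/\sigma^2\ge1 .
\]
We call $\HH=\mathbb R^K$, $\Gamma=\sigma^2I_K$ the \emph{isotropic case}.

For $x\ge0$, let $\rho(x)$ be the unique $R\ge\sqrt K$ with $I(R)=x$, where
\[
I(R)=\tfrac12\{R^2-K-K\log(R^2/K)\}.
\]
On $[\sqrt K,\infty)$ we have $I'\ge0$, $I''\ge1$ and $I(R)\le R^2/2$. Hence
\begin{equation}\label{eq:rho}
\max(\sqrt K,\sqrt{2x})\le\rho(x)\le\sqrt K+\sqrt{2x},\qquad \rho(x+y)\le\rho(x)+\sqrt{2y}.
\end{equation}
Given an error level $\alpha\in(0,1/8]$, set
\[
G=\lceil K+\log(T/\alpha)\rceil\ge4,\qquad L=G^5,\qquad \theta(x)=\sigma\sqrt{1+1/G}\,\rho(x).
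\]

\subsection{The screening (S) stage}
Intervals of times are sets of integers, and $\bar f_B$ is the average of $f_t$ over $t\in B$. A \emph{window} is a triple $w=(t,a,b)$ of positive integers with $t-a\ge1$ and $t+b\le T+1$. It has center $t$, support $[t-a,t+b)$, interior $[t-a+1,t+b-1]$ and statistic
\[
S(w)=\sqrt{\frac{ab}{a+b}}\,\bigl\|\bar f_{[t,t+b)}-\bar f_{[t-a,t)}\bigr\|.
\]
A family of $j\ge1$ windows is an \emph{alarm} if their supports are pairwise disjoint, lie within one stretch of $L$ consecutive times, and every window in the family satisfies
\begin{equation}\label{eq:alarm}
S(w)>\theta\bigl(j^{-1}\log(T/\alpha)+4\log L\bigr).
\end{equation}
The candidate set $F\subset\{1,\dots,T\}$ consists of all times $t\le L$ and all times within distance $L$ of the center of a window in some alarm.

\begin{remark}
A change point that follows a long segment produces an alarm with $j=1$ and $a\gg b$. A long run of close change points produces an alarm with large $j$, and its windows share the cost $\log T$ of the search. Condition \eqref{eq:alarm} resembles a local step-up rule \cite{bh}. Screening followed by the cleaning of small clusters was used for change points in \cite{ke}.
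\end{remark}

\subsection{The bracketing (B) stage}
A symmetric window $(t,h,h)$ with $t\in F$ and $h\le L$ is \emph{significant} if
\begin{equation}\label{eq:sig}
S(t,h,h)>\theta\bigl(\log(|F|L^3/\alpha)\bigr).
\end{equation}
Visit the significant windows in increasing order of $h$, breaking ties by $t$. Retain the interior of a window if it is disjoint from all interiors retained before. This is a variant of the bottom-up aggregation in \cite{pilliat}. Denote the retained intervals, from left to right, by $J_m=[p_m,q_m]$, $m=1,\dots,\hat M$.

\subsection{The refinement (R) stage}
Put $q_0=1$, $p_{\hat M+1}=T+1$ and $\ell_m=\min(p_m-q_{m-1},\,p_{m+1}-q_m)\ge1$. For each $m$, estimate the two adjacent means by $\bar f_-=\bar f_{[p_m-\ell_m,p_m)}$ and $\bar f_+=\bar f_{[q_m,q_m+\ell_m)}$. Let $\hat\tau_m$ be the first minimizer over $t\in J_m$ of
\[
Q_m(t)=\sum_{p_m\le i<t}\|f_i-\bar f_-\|^2+\sum_{t\le i<q_m}\|f_i-\bar f_+\|^2 .
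\]
Plug-in least squares of this kind is standard; see, for example, \cite{kaul}.

\subsection{The implementation of the SBR method}
Algorithm \ref{alg} collects the steps. For a given $j$ and a given stretch of times, deciding whether a window belongs to an alarm is an interval scheduling problem, which is solved greedily. Given the inner products $\ip{f_s}{f_t}$, the running time is therefore polynomial in $T$.

\begin{algorithm}[h]
\caption{The SBR Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\{f_t\}_{t=1}^T$, $\sigma$, $K$, $\alpha$
\STATE Form the candidate set $F$ from the alarms \eqref{eq:alarm}
\STATE Retain disjoint intervals $J_1,\dots,J_{\hat M}$ from the significant windows \eqref{eq:sig}
\STATE Minimize $Q_m$ over $J_m$ for each $m$
\STATE \textbf{Output:} $\hat A=\{\hat\tau_1,\dots,\hat\tau_{\hat M}\}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}
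\subsection{Detection consistency}
We use one assumption on the errors and one on the jumps.
\begin{itemize}
\item[(A1)] For all $v_1,\dots,v_T\in\HH$ and $s>0$,
\[
\Pr\Bigl(\Bigl|\sum_t\ip{v_t}{\epsilon_t}\Bigr|>s\Bigl(\sum_t\ip{v_t}{\Gamma v_t}\Bigr)^{1/2}\Bigr)\le2\exp(-s^2/2).
\]
\item[(A2)] For every $m=1,\dots,M_0$,
\[
\Delta_m^2\ge C_0\sigma^2\Bigl\{\frac K{\sqrt{r_m}}+\frac{\log(T/\alpha)}{r_m}+\log\frac{M_0}\alpha\Bigr\}.
\]
\end{itemize}

\begin{remark}
In \cite{fang} the curves are observed on $d$ grid points, and the means lie in the span of $K$ basis functions. After projection on this span, with the Euclidean norm of the grid values, their assumption (A1) gives the isotropic case of ours, their constant being $C=1/(2\sigma^2)$. Errors supported on the span are admissible in their model, so our lower bounds apply to it as well. Their assumption (A3) is described as a minimal jump condition, but as printed it bounds the smallest jump only from above. Theorem \ref{th:lower} shows that a lower bound of the form (A2) cannot be avoided.
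\end{remark}

\begin{theorem}\label{th:upper}
There is an absolute constant $C_0$ such that, for every $\alpha\in(0,1/8]$, under (A1) and (A2) the SBR method satisfies
\[
\Pr\bigl(\hat M=M_0\text{ and }\hat A=A\bigr)\ge1-\alpha .
\]
\end{theorem}

Theorem \ref{th:upper} allows any number of change points, and they may be adjacent. Its conclusion contains both conclusions of \cite[Theorem 1]{fang}, namely the correct count and zero Hausdorff distance.

\subsection{Optimality of the jump condition}
Let $\Theta(M,r,\Delta)$ be the set of mean sequences with $M_0\le M$, with all segments of length at least $r$, and with all $\Delta_m\ge\Delta$. The choice $r=1$ imposes no spacing. The minimax error is
\[
\Risk(\Delta)=\inf_{\tilde A}\ \sup\ \Pr(\tilde A\ne A),
\]
where the supremum is over $\Theta(M,r,\Delta)$ and all centered error laws satisfying (A1). The estimators $\tilde A$ may use $\Gamma$, $M$, $r$ and $\Delta$. We assume that the class has room for its change points.
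\begin{itemize}
\item[(A3)] The integers $M$ and $r\ge1$ satisfy $3\le M\le T/(4r)$.
\end{itemize}

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ such that, for every $\Gamma$ and every $\alpha\in(0,1/8]$, under (A3) we have $\Risk(\Delta)\ge\alpha$ whenever
\[
0<\Delta^2\le c_0\sigma^2\Bigl\{\frac K{\sqrt r}+\frac{\log(T/\alpha)}r+\log\frac M\alpha\Bigr\}.
\]
\end{theorem}

\begin{remark}
To decide on which side of a change point a curve lies, one compares it with an estimate of the jump. The comparison involves the inner product of the error of that curve with the error of the estimate. For independent isotropic Gaussian errors, this inner product is centered, with standard deviation of order $\sigma^2\sqrt{K/r}$. Under (A1) it can have an unknown bias of order $\sigma^2K/\sqrt r$. The proof of Theorem \ref{th:lower} shows that no method can remove this bias, even if the errors are Gaussian. A related bias of the Gram matrix, due to unequal covariances, is known in clustering \cite{giraud}.
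\end{remark}

\subsection{The sharp threshold}
Write $z=\sqrt{2\log M}$, $\rho_T=\rho(\log T)$ and $\rho_M=\rho(\log M)$. Define $\Delta_*=\max(\Ddet,\Dloc)$, where
\[
\Ddet=\sigma\,\frac{\rho_T+z}{\sqrt r},\qquad
\Dloc=\begin{cases}\sqrt2\,\sigma(\rho_M+z),& r=1,\\[3pt]
\sigma\Bigl(z+\sqrt{z^2+K\sqrt{2/r}}\,\Bigr),& r\ge2.\end{cases}
\]
The first quantity is the cost of finding a short segment inside a long one. The second is the cost of resolving change points whose approximate positions are known.

\begin{theorem}\label{th:sharp}
Consider the isotropic case under (A3). Let $T\to\infty$, let $K$, $M$ and $r$ depend on $T$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $r=1$;
\item[(b)] $r\to\infty$ and $\Delta_*/\sigma\to\infty$;
\item[(c)] $r$ is bounded and $K+\log M=o(\log T)$.
\end{itemize}
Fix $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] If $\Delta\ge(1+\gamma)\Delta_*$, then the SBR method, run with any $\alpha\to0$ such that $\log(1/\alpha)=o(\log T)$, satisfies $\Pr(\hat A=A)\to1$ uniformly over $\Theta(M,r,\Delta)$ and (A1).
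\item[(ii)] If $\Delta\le(1-\gamma)\Delta_*$, then $\liminf\Risk(\Delta)\ge1/2$. If also $M\to\infty$, then $\Risk(\Delta)\to1$.
\end{itemize}
\end{theorem}

Case (a) is the setting of \cite{fang}. Neither (a) nor (b) limits the growth of $K$. The form of $\Ddet$, a null quantile plus $\sqrt{2\log M}$, is familiar from variable selection \cite{bnst}. Dimension-dependent cutoffs are also known for clustering independent Gaussian vectors \cite{chenyang,ndaoud}, where the dimension enters through a variance instead of a bias.

\section{Comparison in different scenarios}
The group selection criterion in \cite[equation (8)]{fang} is a sum over $t$. For $t\ge2$, its $t$-th term involves only the $t$-th group of coefficients and $f_t-f_{t-1}$. For a fixed basis and fixed tuning parameters, the estimator in \cite[Theorem 1]{fang} is therefore a \emph{difference rule}
\[
\hat A_D=\{t\ge2:f_t-f_{t-1}\in D\},
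\]
where $D$ is a deterministic Borel set. Such rules gain nothing from spacing.

\begin{proposition}\label{prop}
Consider the isotropic case under (A3), with $T\to\infty$ and arbitrary $K$, $M$ and $r$. Fix $\gamma\in(0,1)$. If $\Delta\le(1-\gamma)\sqrt2\,\sigma(\rho_T+z)$, then for every sequence of sets $D$ the supremum of $\Pr(\hat A_D\ne A)$ over $\Theta(M,r,\Delta)$ and (A1) tends to one.
\end{proposition}

Table \ref{tab} evaluates Theorem \ref{th:sharp} and Proposition \ref{prop} by means of \eqref{eq:rho}. Without spacing, SBR saves up to a factor of two in the squared jump. With spacing, the saving is unbounded. For instance, if $M$ is fixed, $r\asymp T$ and $K=O(\sqrt T)$, then Theorem \ref{th:upper} gives exact recovery with probability $1-\alpha$ for jumps of a constant size depending on $\alpha$. Difference rules need squared jumps of order $\sigma^2(K+\log T)$.

\begin{table}[h]
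\centering\small
\caption{Critical values of $\Delta^2/\sigma^2$, up to a factor $1+o(1)$.}\label{tab}
\begin{tabular}{lll}
\toprule
Scenario & Optimal (SBR) & Necessary for $\hat A_D$\\
\midrule
$r=1$, $K$ fixed, $M=T^{\beta+o(1)}$ & $2\max\{(1+\sqrt\beta)^2,8\beta\}\log T$ & $4(1+\sqrt\beta)^2\log T$\\
$r=1$, $K\gg\log T$ & $2K$ & $2K$\\
$r$ fixed, $K+\log M\ll\log T$ & $2(\log T)/r$ & $4\log T$\\
$r\to\infty$, $K/\sqrt r\gg\log M+(\log T)/r$ & $K\sqrt{2/r}$ & $2K$\\
$r,M\to\infty$, $\log M\gg K/\sqrt r+(\log T)/r$ & $8\log M$ & $4(\sqrt{\log T}+\sqrt{\log M})^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
Under joint sub-Gaussianity we have determined the order of the jump size needed for exact recovery, for every spacing and every trace-class operator $\Gamma$. In the isotropic case we have also found the sharp constant, both without spacing and with growing spacing.

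Three limitations should be noted. For a fixed $r\ge2$, when $K+\log M$ is not negligible against $\log T$, our bounds match only up to absolute constants. The method needs $\sigma$ and $K$, and its tuning constants were chosen for the proofs and have not been tested numerically. Finally, the least favorable errors are nonstationary, so smaller thresholds may hold under stronger assumptions than (A1).

\appendix
\section{Proofs of the upper bounds}
Throughout the appendix we rescale so that $\sigma=1$. For $u\in\mathbb R^T$ and $g\in\HH$, write $\epsilon(u)=\sum_tu_t\epsilon_t$, and let $u\otimes g$ be the sequence $(u_tg)_{t\le T}$. Put $\be_m=\delta_m/\Delta_m$ and $M_1=\max(M_0,1)$.

\subsection{Concentration}
The first lemma uses the Gaussian linearization of \cite{hsu}.

\begin{lemma}\label{lem:conc}
Assume (A1). If $u_1,\dots,u_j\in\mathbb R^T$ are orthonormal, $\eta\in(0,1]$ and $x>0$, then
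\[
\Pr\Bigl(\sum_{i\le j}\|\epsilon(u_i)\|^2>(1+\eta)\,j\,\rho(x)^2\Bigr)\le7\eta^{-1/2}e^{-jx}.
\]
\end{lemma}
\begin{proof}
Let $\nu^2=\sum_t\ip{v_t}{\Gamma v_t}$. By (A1) and the inequality $\nu\sqrt\eta\le e^{\eta\nu^2/2}$,
\[
\E\exp\Bigl(\sum_t\ip{v_t}{\epsilon_t}\Bigr)\le1+2\nu\int_0^\infty e^{\nu s-s^2/2}ds\le(1+6\nu)e^{\nu^2/2}\le7\eta^{-1/2}e^{(1+\eta)\nu^2/2}.
\]
Take an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\lambda_k\in[0,1]$, and put $c=1-K/\rho(x)^2\in(0,1)$. Apply the last bound to $v=\sqrt{c/(1+\eta)}\sum_iu_i\otimes g_i$, where the $g_i$ are independent standard Gaussian vectors in the span of the first $n$ eigenvectors. Average over the $g_i$ and let $n$ increase to $\dim\HH$. This gives
\[
\E\exp\Bigl(\frac{c\sum_i\|\epsilon(u_i)\|^2}{2(1+\eta)}\Bigr)\le7\eta^{-1/2}\prod_k(1-c\lambda_k)^{-j/2}\le7\eta^{-1/2}(1-c)^{-jK/2},
\]
since $1-c\lambda\ge(1-c)^\lambda$ for $\lambda\in[0,1]$. Markov's inequality finishes the proof, because $c\rho(x)^2+K\log(1-c)=2x$.
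\end{proof}

We have $S(w)=\|\sum_tu_{w,t}f_t\|$ for a unit vector $u_w$ that sums to zero and vanishes off the support of $w$. Call $w$ \emph{null} if its interior contains no change point. For a null window, $S(w)=\|\epsilon(u_w)\|$.

Now let $w=(\tau_m,a,b)$ with $a\le\tau_m-\tau_{m-1}$ and $b\le\tau_{m+1}-\tau_m$. Projecting on $\be_m$ gives $S(w)\ge\Delta_m\sqrt{ab/(a+b)}-|\ip{\be_m}{\epsilon(u_w)}|$. By (A1), for any deterministic list of at most three such windows per change point, with probability at least $1-\alpha/4$ all of them satisfy
\begin{equation}\label{eq:power}
S(\tau_m,a,b)\ge\Delta_m\sqrt{\frac{ab}{a+b}}-z_\alpha,\qquad z_\alpha=\sqrt{2\log(24M_1/\alpha)} .
\end{equation}

\subsection{Analysis of the three stages}
Put $\bar\theta=\theta(\log(6M_1L^4/\alpha))$.

\begin{lemma}\label{lem:bracket}
Assume (A1) and let $\kappa\in[0,1/8]$. The following holds on an event of probability at least $1-\alpha/8$. Suppose that $A\subset F$, and that for every $m$ there is an integer $h_m\le L$ with $h_m-1\le\kappa r_m$ and $S(\tau_m,h_m,h_m)>\bar\theta$. Then
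\begin{equation}\label{eq:bracket}
\hat M=M_0,\qquad \tau_m\in J_m\subset[\tau_m-2\kappa r_m,\ \tau_m+2\kappa r_m]\quad\text{for all }m.
\end{equation}
\end{lemma}
\begin{proof}
At most $TL^{3j}$ families of $j$ windows can be alarms, and within each family the vectors $u_w$ are orthonormal. By Lemma \ref{lem:conc} with $\eta=1/G$, the probability that some alarm consists only of null windows is at most
\[
\sum_{j\ge1}TL^{3j}\cdot7\sqrt G\,\frac\alpha T\,L^{-4j}\le\frac{14\sqrt G\,\alpha}L .
\]
Off this event, $F$ is contained in the deterministic set $F^*$ of times that are at most $L$ or within $2L$ of $A$. Note that $|F^*|\le6LM_1$. By Lemma \ref{lem:conc} again, the probability that some null window $(t,h,h)$ with $t\in F^*$ and $h\le L$ has $S(t,h,h)>\theta(\log(M_1L^3/\alpha))$ is at most $42\sqrt G\alpha/L$. The two bounds sum to less than $\alpha/8$, as $G\ge4$. We work off both events.

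Since $A\cup\{1\}\subset F$, we have $M_1\le|F|\le6LM_1$. Hence no null window is significant, and every $(\tau_m,h_m,h_m)$ is significant. The retained intervals are disjoint and each contains a change point, so $\hat M\le M_0$.

The interior of $(\tau_m,h_m,h_m)$ meets a retained interval $J$ of half-width at most $h_m-1$, which is either that interior or one retained earlier. Every point of $J$ is within $3\kappa r_m<r_m$ of $\tau_m$. Thus $J$ contains no other change point, and so it contains $\tau_m$. Different $m$ give different intervals, and $J$ has diameter at most $2\kappa r_m$. This proves \eqref{eq:bracket}.
\end{proof}

\begin{lemma}\label{lem:refine}
Assume (A1). Let $\kappa\in[0,1/8]$, $\eta\in(0,1]$ and $y\ge1$, and put $x_m=y+4\log r_m$ and $l_m=(1-4\kappa)r_m$. Suppose that for every $m$
\begin{equation}\label{eq:refine}
\Delta_m^2>2\Delta_m\Bigl(\sqrt{2y}+\sqrt{2x_m/l_m}\Bigr)+(1+\eta)\rho(x_m)^2\Bigl(\sqrt{2/l_m}+1/l_m\Bigr).
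\end{equation}
Then the probability that \eqref{eq:bracket} holds and $\hat A\ne A$ is at most $40M_0\eta^{-1/2}e^{-y}$.
\end{lemma}
\begin{proof}
Under \eqref{eq:bracket}, for $0\le m\le M_0$ the interval $[q_m,p_{m+1})$ lies in $[\tau_m,\tau_{m+1})$ and has length at least $(1-4\kappa)(\tau_{m+1}-\tau_m)$. Hence $l_m\le\ell_m\le r_m$, and the blocks defining $\bar f_-$ and $\bar f_+$ lie in the two segments adjacent to $\tau_m$.

Fix $m$ and a possible value $(p,q,\ell)$ of $(p_m,q_m,\ell_m)$, and fix $t\in[p,q]\setminus\{\tau_m\}$. There are at most $2r_m^4$ such choices. Suppose that $t=\tau_m+h$ with $h\ge1$; the other case is the mirror image. Let $\bar\epsilon$, $\xi_-$ and $\xi_+$ be the averages of the errors over the disjoint blocks $[\tau_m,t)$, $[p-\ell,p)$ and $[q,q+\ell)$. Expanding the squares gives
\begin{equation}\label{eq:expand}
\frac{Q_m(t)-Q_m(\tau_m)}h=\Delta_m^2+2\ip{\delta_m}{\bar\epsilon-\xi_-}+2\ip{\bar\epsilon}{\xi_+-\xi_-}+\|\xi_-\|^2-\|\xi_+\|^2 .
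\end{equation}
As the blocks are disjoint, $\bar\epsilon=h^{-1/2}\epsilon(v)$ and $\xi_+-\xi_-=\sqrt{2/\ell}\,\epsilon(u)$ for orthonormal $u,v$. The vector $u'=(u-v)/\sqrt2$ has unit length, and polarization gives $2\ip{\epsilon(u)}{\epsilon(v)}\ge-\|\epsilon(u')\|^2$. Therefore
\begin{equation}\label{eq:polar}
2\ip{\bar\epsilon}{\xi_+-\xi_-}\ge-\sqrt{2/\ell}\,\|\epsilon(u')\|^2 .
\end{equation}

The inequality $|\ip{\be_m}{\bar\epsilon}|\le\sqrt{2y}$ does not involve $(p,q,\ell)$ and fails with probability at most $2e^{-hy}$. Summed over $h$ and both sides of $\tau_m$, this is at most $8e^{-y}$. By (A1) and Lemma \ref{lem:conc}, the three inequalities
\[
|\ip{\be_m}{\xi_-}|\le\sqrt{2x_m/\ell},\qquad \ell\|\xi_+\|^2\le(1+\eta)\rho(x_m)^2,\qquad \|\epsilon(u')\|^2\le(1+\eta)\rho(x_m)^2
\]
hold except with probability $16\eta^{-1/2}e^{-x_m}$. Summed over the $2r_m^4$ choices, this is $32\eta^{-1/2}e^{-y}$. When none of these inequalities fails, \eqref{eq:refine} and \eqref{eq:polar} show that \eqref{eq:expand} is positive for every choice, so $\hat\tau_m=\tau_m$. A union bound over $m$ completes the proof.
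\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
If $M_0=0$, Lemma \ref{lem:bracket} gives the result, so let $M_0\ge1$. By \eqref{eq:rho}, the numbers $\theta(\log(T/\alpha)+4\log L)$, $\bar\theta$ and $z_\alpha$ are all at most $C_1\sqrt G$ for an absolute constant $C_1$. Assumption (A2) gives $\Delta_m^2\ge C_0$ and $\Delta_m^2r_m\ge C_0G/2$.

Put $h_m=\lceil18C_1^2G/\Delta_m^2\rceil$. If $C_0\ge288C_1^2$, then $h_m\le G$ and $h_m-1\le r_m/8$, and in particular $h_m\le r_m$. By \eqref{eq:power}, with probability at least $1-\alpha/4$ we have $S(\tau_m,h_m,h_m)\ge2C_1\sqrt G$ for all $m$. Each of these windows is then an alarm by itself, so $A\subset F$, and Lemma \ref{lem:bracket} applies with $\kappa=1/8$.

Now take $\eta=1$ and $y=\log(80M_0/\alpha)$ in Lemma \ref{lem:refine}. We have $l_m=r_m/2$, $\rho(x_m)^2\le2K+4x_m$ and $x_m\le5y\sqrt{r_m}$. The right side of \eqref{eq:refine} is thus at most an absolute constant times $\Delta_m\sqrt y+K/\sqrt{r_m}+y$. So (A2) implies \eqref{eq:refine} when $C_0$ is large. The total failure probability is at most $\alpha/4+\alpha/8+\alpha/2<\alpha$. \qed

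\subsection{Proof of Theorem \ref{th:sharp}(i)}
The classes shrink as $\Delta$ grows, so we may take $\Delta=(1+\gamma)\Delta_*$. In all three cases $\Delta\to\infty$. All estimates below are for large $T$ and are uniform over the class.

\emph{Step 1: the thresholds.} We have $\sqrt G\asymp\rho_T\to\infty$, $z\le\rho_M\le\rho_T$ and $\log(L/\alpha)=o(G)$. By \eqref{eq:rho},
\begin{equation}\label{eq:thr}
\begin{gathered}
\theta(\log(T/\alpha)+4\log L)\le\rho_T+o(\sqrt G),\qquad z_\alpha\le z+o(\sqrt G),\\
\max\{\bar\theta,\ \theta(1+4\log L)\}\le\rho_M+o(\sqrt G).
\end{gathered}
\end{equation}
Put $r'=\min(r,G^2)$. We claim that
\begin{equation}\label{eq:energy}
\Delta\sqrt{r'}\ge(1+\gamma)(\rho_T+z),\qquad \Delta\sqrt{r'/2}\ge(1+\gamma)(\rho_M+z),
\end{equation}
and that in cases (b) and (c)
\begin{equation}\label{eq:slack}
\rho_M+z=o(\Delta\sqrt{r'}).
\end{equation}
If $r'=G^2$, these hold because $\Delta\sqrt{r'}\ge G$. Let $r'=r$. The first inequality in \eqref{eq:energy} follows from the definition of $\Ddet$. In case (a), the second follows from the definition of $\Dloc$. In case (b), $\rho_M+z\le\sqrt K+2z\le\Delta(r^{1/4}+1)$. In case (c), $\rho_M+z=o(\rho_T)$. Either estimate gives \eqref{eq:slack}, and hence the second inequality. By \eqref{eq:energy}, all the remainders in \eqref{eq:thr} are $o(\Delta\sqrt{r'})$.

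In cases (a) and (c), put $\kappa=0$ and $h=1$. In case (b), fix $\kappa\in(0,1/8]$ and $\eta\in(0,1]$ such that
\begin{equation}\label{eq:choice}
(1+\eta)^2(1-4\kappa)^{-1/2}<1+\gamma,
\end{equation}
and put $h=\lceil\kappa r'\rceil$. Apply \eqref{eq:power} to the windows $(\tau_m,h,h)$ and $(\tau_m,r',r')$, and also to $(\tau_m,G^3,r')$ when $\tau_m-\tau_{m-1}\ge G^3$. For the last window, $ab/(a+b)\ge r'/(1+1/G)$. By \eqref{eq:thr}--\eqref{eq:slack}, with probability at least $1-\alpha/4$ these windows satisfy
\begin{equation}\label{eq:three}
\begin{gathered}
S(\tau_m,h,h)>\bar\theta,\qquad S(\tau_m,r',r')>\theta(1+4\log L),\\
S(\tau_m,G^3,r')>\theta(\log(T/\alpha)+4\log L).
\end{gathered}
\end{equation}

\emph{Step 2: no change point is screened out.} Assume \eqref{eq:three}. Fix $m$, and consider the gaps $\tau_i-\tau_{i-1}$ with $\max(1,m-2G+1)\le i\le m$.
\begin{itemize}
\item If one of these gaps is at least $G^3$, take the largest such $i$. The window $(\tau_i,G^3,r')$ is an alarm, and $\tau_m-\tau_i\le2G^4\le L$.
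\item If all are smaller than $G^3$ and $m\le2G$, then $\tau_m\le1+2G^4\le L$.
\item If all are smaller than $G^3$ and $m>2G$, take the $G$ windows $(\tau_i,r',r')$ with $i=m,m-2,\dots,m-2G+2$. Their supports are disjoint and lie within $2G^4+2G^2\le L$ consecutive times. As $\log(T/\alpha)\le G$, they form an alarm.
\end{itemize}
In each case $\tau_m\in F$. Lemma \ref{lem:bracket} with $h_m=h$ now gives \eqref{eq:bracket} with probability at least $1-\alpha$. In cases (a) and (c) this means $J_m=\{\tau_m\}$, and the proof is complete.

\emph{Step 3: refinement in case (b).} Take $y=\log M+\Delta$ in Lemma \ref{lem:refine}, so that its probability bound tends to zero. Then $y=O(\Delta^2)$ and $\sqrt{2y}\le z+o(\Delta)$. Since $r_m\ge r\to\infty$, we have $x_m/\sqrt{r_m}=o(\Delta^2)$ and $K/r_m=o(\Delta^2)$, uniformly in $m$. Also $\rho(x_m)^2\le(1+\eta)K+2(1+1/\eta)x_m$ by \eqref{eq:rho}. Hence the right side of \eqref{eq:refine}, divided by $\Delta_m^2$, is at most
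\[
\frac{(1+\eta)^2}{\sqrt{1-4\kappa}}\Bigl(\frac{2z}\Delta+\frac{K\sqrt{2/r}}{\Delta^2}\Bigr)+o(1).
\]
Because $\Dloc^2=2z\Dloc+K\sqrt{2/r}$, the sum in parentheses is at most $1/(1+\gamma)$. Thus \eqref{eq:choice} gives \eqref{eq:refine}. \qed

\section{Proofs of the lower bounds}
\subsection{Least favorable errors}
Let $\phi$ be a unit eigenvector of $\Gamma$ with eigenvalue $1$. We work in a space $\mathbb R^k\subset\HH$ that contains $\phi$ and on which $\Gamma$ is the identity. We may always take $k=1$, and in the isotropic case we may take $k=K$. By Chernoff's bound, an $\mathbb R^k$-valued error array satisfies (A1) if, viewed as one vector $X$, it obeys
\begin{equation}\label{eq:mgf}
\E e^{\ip vX}\le e^{\|v\|^2/2}\quad\text{for all }v.
\end{equation}
Property \eqref{eq:mgf} is preserved by sums of independent vectors that lie in orthogonal subspaces.

Put $\psi_k(R)=1$ for $0\le R\le\sqrt k$, and $\psi_k(R)=\Pr(\chi^2_k\ge R^2)$ for $R>\sqrt k$. Let $X_{k,R}=BR\,\be$, where $B$ is Bernoulli with mean $\psi_k(R)$ and $\be$ is an independent uniform unit vector in $\mathbb R^k$. Then $X_{k,R}$ satisfies \eqref{eq:mgf}. Indeed, a standard Gaussian vector $g$ has the law of $\|g\|\be$ with independent factors. Moreover $\E(BR)^{2i}\le\E\|g\|^{2i}$ for all $i\ge1$, by Jensen's inequality if $R\le\sqrt k$ and by Markov's inequality otherwise. Odd moments vanish, so the moment generating functions can be compared term by term.

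Write $\zeta_s=X_{1,s}$ and $\pi(s)=\Pr(\zeta_s=s)=\Pr(\zeta_s=-s)$. Then $\pi(0)=1$ and $\psi_1(s)\ge\pi(s)\ge\bar\Phi(s)$, where $\bar\Phi$ is the standard normal tail.

In the next two lemmas we put a prior on pairs consisting of a mean sequence and an admissible error law. The Bayes error is then a lower bound for $\Risk(\Delta)$.

\begin{lemma}\label{lem:slots}
Let $u_1,\dots,u_N\in\mathbb R^T$ be orthonormal, let $1\le n<N$ and $R,s\ge0$, and let $\mu^0$ be a fixed sequence. Suppose that all sequences
\[
\mu=\mu^0+(R+s)\sum_{i\in U}u_i\otimes\be_i,\qquad |U|=n,\quad \be_i\in\mathbb R^k,\quad\|\be_i\|=1,
\]
belong to $\Theta(M,r,\Delta)$, and that the change point set determines $U$. Then, with $Z\sim\mathrm{Bin}(N-n,\psi_k(R))$,
\[
\Risk(\Delta)\ge\bigl\{1-(1-\pi(s))^n\bigr\}\Bigl(1-\E\frac1{1+Z}\Bigr).
\]
\end{lemma}
\begin{proof}
Draw $U$ and $\be_1,\dots,\be_N$ uniformly and independently. Let the errors be
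\[
\sum_{i\in U}\zeta^{(i)}u_i\otimes\be_i+\sum_{i\notin U}B_iR\,u_i\otimes\be_i,
\]
where the $\zeta^{(i)}$ and $B_i$ are independent copies of $\zeta_s$ and $B$. Given $\mu$, the errors are centered and satisfy \eqref{eq:mgf}.

Let $V$ consist of the $i\in U$ with $\zeta^{(i)}=-s$ and the $i\notin U$ with $B_i=1$. For $i\in V$, the coefficient of $u_i$ in $f-\mu^0$ is $R\be_i$, whether or not $i\in U$. Reveal $V$ and $U\setminus V$ to the estimator. Given these sets and the data, $U\cap V$ is uniform among the subsets of $V$ of its size. The counts $Z'=|U\cap V|\sim\mathrm{Bin}(n,\pi(s))$ and $Z=|V\setminus U|$ are independent. When $Z'\ge1$, the conditional probability of identifying $U$ is at most $\binom{Z+Z'}{Z'}^{-1}\le(1+Z)^{-1}$.
\end{proof}

Under (A3) we use Lemma \ref{lem:slots} with two designs.

\emph{Bumps.} Let $\mu^0=0$, $N=\lfloor(T-r)/(2r)\rfloor$ and $n=\lfloor M/2\rfloor$. Let $u_i$ equal $r^{-1/2}$ on $[(2i-1)r+1,\,2ir]$ and vanish elsewhere. The hypotheses hold if $(R+s)/\sqrt r\ge\Delta$. Since $T/r\ge12$,
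\[
N-n\ge\frac T{2r}-\frac32-\frac T{8r}\ge\frac T{4r}.
\]

\emph{Pairs, for $r=1$.} Let $n=\lfloor M/3\rfloor\ge M/5$, $N=2n$ and $\Delta'=\sqrt2(R+s)$. Let $u_i$ equal $(-1,1)/\sqrt2$ on the pair $\{2i-1,2i\}$ and vanish elsewhere. Let $\mu^0$ equal $2i\Delta'\phi$ on the $i$-th pair and $2(N+1)\Delta'\phi$ after the last pair. There is a jump of size at least $\Delta'$ after each pair. There is a jump inside the $i$-th pair exactly when $i\in U$, and it has size $\Delta'$. As $N+n\le M$, the hypotheses hold if $\Delta'\ge\Delta$.

The next construction uses dependence across time to hide a shift by one step.

\begin{lemma}\label{lem:shift}
Assume (A3). If $\Delta>0$, $s\ge0$ and $0\le\Delta(\Delta-2s)\le(k-1)\sqrt{2/r}$, then
\[
\Risk(\Delta)\ge1-(1-\pi(s)/2)^{\lfloor M/2\rfloor}.
\]
\end{lemma}
\begin{proof}
Starting from time $1$, form $n=\lfloor M/2\rfloor$ consecutive blocks of length $2r+1$. At least $r$ times remain. On a block, define the orthonormal vectors
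\[
u=(2r)^{-1/2}(-1,\dots,-1,0,1,\dots,1),\qquad v=(0,\dots,0,1,0,\dots,0),
\]
where $v$ marks the middle time. Independently for each block, draw a uniform sign $\omega$ and a uniform unit vector $\be\in\mathbb R^k$. The mean on the $i$-th block is the constant $2i\Delta\phi$ plus
\[
\Delta\bigl(\sqrt{r/2}\,u+\tfrac\omega2v\bigr)\otimes\be=\tfrac\Delta2(-1,\dots,-1,\omega,1,\dots,1)\otimes\be .
\]
After the last block the mean is $2(n+1)\Delta\phi$. This sequence lies in $\Theta(M,r,\Delta)$, and its change points determine all the signs.

Put $b^2=\sqrt{r/2}\,\Delta(\Delta-2s)\le k-1$. Independently for each block, let the errors be
\[
-\omega\zeta\,v\otimes\be+b\,\frac{u-\omega v}{\sqrt2}\otimes\be',
\]
where $\zeta$ is a copy of $\zeta_s$ and $\be'$ is a uniform unit vector in the orthogonal complement of $\be$, independent of $\zeta$. If $k=1$, the second term is omitted. There is no error after the last block. Given the mean, the two terms are independent and lie in orthogonal subspaces, and $b\be'$ is a copy of $X_{k-1,b}$. So \eqref{eq:mgf} holds.

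After the known constant is subtracted, the data on a block are $u\otimes Y+v\otimes Y'$. When $\zeta=s$,
\[
Y=\Delta\sqrt{r/2}\,\be+\frac b{\sqrt2}\be',\qquad Y'=\omega\Bigl\{\Bigl(\frac\Delta2-s\Bigr)\be-\frac b{\sqrt2}\be'\Bigr\}.
\]
The choice of $b$ gives $\ip Y{Y'}=0$, and the two lengths are constants that do not depend on $\omega$. Given $\omega$, the law of $(Y,Y')$ is invariant under the orthogonal group. This group acts transitively on orthogonal pairs with given lengths, so the law is the same for both signs.

Reveal all the variables $\zeta$ to the estimator. The signs of the blocks with $\zeta=s$ remain independent and uniform given the data. The number $Z'$ of these blocks is $\mathrm{Bin}(n,\pi(s))$. The probability of success is therefore at most $\E2^{-Z'}=(1-\pi(s)/2)^n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
There is $c_1>0$ such that $\bar\Phi(s)\ge11y$ whenever $0<y\le1/24$ and $s^2\le c_1\log(1/y)$. Indeed, $\bar\Phi^{-1}(11y)/\sqrt{\log(1/y)}$ is continuous and positive on $(0,1/24]$, and it tends to $\sqrt2$ as $y\to0$. We show that each of three conditions implies $\Risk(\Delta)\ge\alpha$.

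First, let $\Delta^2\le c_1\log(M/\alpha)$. Lemma \ref{lem:shift} with $k=1$ and $s=\Delta/2$ gives
\[
\Risk(\Delta)\ge1-\exp(-M\pi(s)/6)\ge1-e^{-11\alpha/6}\ge\alpha .
\]

Second, let $\Delta^2r\le c_1\log(T/(r\alpha))$. Use the bump design with $k=1$, $s=0$ and $R=\Delta\sqrt r$. Then $\psi_1(R)\ge11\alpha r/T$, and Lemma \ref{lem:slots} gives
\[
\Risk(\Delta)\ge\tfrac12\Pr(Z\ge1)\ge\tfrac12(1-e^{-11\alpha/4})\ge\alpha .
\]
The last step uses $-\log(1-2\alpha)\le8\alpha/3$ for $\alpha\le1/8$.

Third, let $K\ge64$ and $\Delta^2\le K/\sqrt{2r}$. Use the first block in the proof of Lemma \ref{lem:shift}, with its vectors $u,v$ and a uniform sign $\omega$. Draw independent Gaussian elements $\delta\sim N(0,\sqrt{2/r}\,\Gamma)$ and $g\sim N(0,\Gamma)$. On the block, let the mean and the errors be
\[
\bigl(\sqrt{r/2}\,u+\tfrac\omega2v\bigr)\otimes\delta\qquad\text{and}\qquad\frac{u-\omega v}{\sqrt2}\otimes g .
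\]
After the block, let the mean be $\Lambda\phi$ for a large constant $\Lambda$, with no error. Given the mean, the errors are Gaussian, and they satisfy (A1) by the Cauchy--Schwarz inequality. The coefficients of $u$ and $v$ in the data are $\sqrt{r/2}\,\delta+g/\sqrt2$ and $\omega(\delta/2-g/\sqrt2)$. Given $\omega$, they are centered and jointly Gaussian with cross-covariance $\omega(\Gamma/2-\Gamma/2)=0$. Hence the data are independent of $\omega$.

The mean lies in $\Theta(M,r,\Delta)$ when $\Delta\le\|\delta\|\le2(\Lambda-\Delta)$. Letting $\Lambda\to\infty$ gives $\Risk(\Delta)\ge1/2-\Pr(\|\delta\|<\Delta)$. Now $\|\delta\|^2$ has mean $K\sqrt{2/r}\ge2\Delta^2$ and variance at most $4K/r$. By Chebyshev's inequality, $\Risk(\Delta)\ge1/2-8/K\ge3/8$.

Finally, $\log(M/\alpha)\ge1$ and $(\log r)/r\le1$. So the sum in Theorem \ref{th:lower} is at most an absolute constant times the largest of $\log(M/\alpha)$, $r^{-1}\log(T/(r\alpha))$ and $r^{-1/2}K\,\mathbf 1\{K\ge64\}$. For small $c_0$, one of the three conditions holds. \qed

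\subsection{Proofs of Theorem \ref{th:sharp}(ii) and Proposition \ref{prop}}
Here $k=K$. Put $c=1-\gamma/2$.

\begin{lemma}\label{lem:tail}
Suppose that $\rho(x)\to\infty$, $R=c\rho(x)$, $N'\ge\max(1,e^x/5)$ and $Z\sim\mathrm{Bin}(N',\psi_K(R))$. Then $\limsup\E(1+Z)^{-1}\le1/2$. If also $N'\to\infty$, then $\E(1+Z)^{-1}\to0$.
\end{lemma}
\begin{proof}
We have $\E(1+Z)^{-1}\le\{(N'+1)\psi_K(R)\}^{-1}$. This settles the case $R\le\sqrt K$, where $\psi_K(R)=1$. Let $R>\sqrt K$. By Stirling's formula, the density of $(\chi_K^2)^{1/2}$ at $u\ge\sqrt K$ is at least $e^{-I(u)}/(3u)$. Eventually $R+1\le\rho(x)$, and then $I''\ge1$ gives $I(R+1)\le x-(\rho(x)-R-1)^2/2$. Integrating the density over $[R,R+1]$ yields
\[
e^x\psi_K(R)\ge\frac{\exp\{((1-c)\rho(x)-1)^2/2\}}{3\rho(x)}\to\infty .
\]
Thus $N'\psi_K(R)\to\infty$ in this case.
\end{proof}

By passing to subsequences, we may assume that $M\to\infty$ or that $M$ is bounded. Put $s=cz$ in the first case and $s=0$ in the second. In both cases
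\begin{equation}\label{eq:s}
s\ge cz-O(1),\qquad (1-\pi(s))^n\to0\quad\text{for }n\ge M/5 ,
\end{equation}
because $\pi(s)\ge M^{-c^2+o(1)}$ in the first case and $\pi(s)=1$ in the second.

\begin{proof}[Proof of Theorem \ref{th:sharp}(ii)]
Recall that $\Delta_*\to\infty$. Along a further subsequence, one of three situations occurs.

Suppose that $\Delta_*=\Ddet$. Use the bump design with $x=\log(T/(4r))$ and $R=c\rho(x)$. By \eqref{eq:rho} and \eqref{eq:s}, eventually
\[
\frac{R+s}{\sqrt r}\ge c\Ddet-\sqrt{\frac{2\log(4r)}r}-O(1)\ge\Delta .
\]
The middle expression diverges and $s\le z\le\rho(x)$, so $\rho(x)\to\infty$. Also $N-n\ge e^x\ge M$. Lemmas \ref{lem:slots} and \ref{lem:tail} with \eqref{eq:s} give the claim.

Suppose that $r=1$ and $\Delta_*=\Dloc$. Then $\rho_M\to\infty$. Use the pair design with $x=\log M$ and $R=c\rho_M$. Eventually $\sqrt2(R+s)\ge c\Dloc-O(1)\ge\Delta$, and $N-n\ge M/5$. The same lemmas give the claim.

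Suppose that $r\ge2$ and $\Delta_*=\Dloc$. Put $\Delta'=s+\{s^2+(K-1)\sqrt{2/r}\}^{1/2}$. Then $\Delta'(\Delta'-2s)=(K-1)\sqrt{2/r}$, and eventually $\Delta'\ge c\Dloc-O(1)\ge\Delta$. By Lemma \ref{lem:shift},
\[
\Risk(\Delta)\ge\Risk(\Delta')\ge1-(1-\pi(s)/2)^{\lfloor M/2\rfloor}.
\]
This is at least $1/2$ if $M$ is bounded, and it tends to one if $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Put $R=c\rho_T$, so that $\sqrt2(R+s)\ge\Delta$ eventually.

Suppose first that $D$ contains the whole sphere of radius $\sqrt2R$ about the origin. Take a constant mean. On $\lfloor T/2\rfloor$ disjoint pairs of consecutive times, place independent errors $2^{-1/2}(-1,1)\otimes X_{K,R}$. Each pair with a nonzero error produces a false change point. The number $Z$ of such pairs satisfies $\Pr(Z=0)\le\E(1+Z)^{-1}\to0$ by Lemma \ref{lem:tail}.

Otherwise there is a unit vector $\be$ with $\sqrt2R\be\notin D$. Place a jump $\sqrt2(R+s)\be$ at each time $2ri+1$, $i=1,\dots,M$. On the pairs $\{2ri,2ri+1\}$, place independent errors $2^{-1/2}\zeta^{(i)}(-1,1)\otimes\be$, where the $\zeta^{(i)}$ are copies of $\zeta_s$. The $i$-th change point is missed when $\zeta^{(i)}=-s$. By \eqref{eq:s}, some change point is missed with probability tending to one.
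\end{proof}

\end{document}
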